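\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning a Max-Pooled Neuron: A Sharp Threshold in the Bag Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper concerns learning a max-pooled neuron, which labels a bag of instances $x_1,\dots,x_q\in\R^d$ by a monotone function of $\max_j\ip{w^*}{x_j}$. With binary labels this is multiple-instance learning of a halfspace. The number of bags needed statistically grows only logarithmically in $q$, whereas known efficient algorithms pay a polynomial factor. We determine this factor for Gaussian instances. As $q\to\infty$ there is a sharp threshold at
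\[
n_*=(1+o(1))\,\frac{qd}{4e\,\I\log^2q}
\]
bags, where $\I\le1$ is an explicit measure of the information in a label. Above the threshold, a linear-time algorithm recovers $w^*$. Below it, for labels of finite precision, every algorithm that makes $o(d/\mathrm{polylog}(qd))$ adaptive matrix--vector products with the data returns an almost orthogonal vector. This lower bound is unconditional, and $d$ products suffice to read the whole data set. For binary labels we also show that polynomial estimators of polylogarithmic degree cannot improve on $n_*$ by more than polylogarithmic factors.
\end{abstract}

\section{Introduction}

Many learning tasks attach one label to a whole collection of feature vectors. A molecule is active if one of its conformations binds \cite{DLL}, and an image contains an object if one of its patches does. In the basic model of this situation we are given $n$ bags. Bag $i$ consists of instances $x_{i1},\dots,x_{iq}\in\R^d$ and carries the label
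\begin{equation}\label{model}
y_i=\psi\Big(\max_{1\le j\le q}\ip{w^*}{x_{ij}}\Big).
\end{equation}
Here $w^*$ is an unknown unit vector, and $\psi$ is a known nondecreasing function that may depend on $q$. If $\psi$ is a threshold, \eqref{model} is multiple-instance learning of a halfspace. If $\psi$ is the identity, it is a convolutional filter on disjoint patches followed by max pooling. Throughout, the instances are i.i.d.\ $\mathcal N(0,I_d)$.

Pooling costs very little information: the bag classifiers have VC dimension $O(d\log q)$ \cite{ST}. Efficient algorithms, going back to \cite{ALS,BK}, instead use a number of bags that is polynomial in $q$. Can an efficient method attain the logarithmic dependence? If not, how many bags does it need? Would a wider network, a different loss or more iterations help?

We answer these questions for algorithms that access the data through matrix--vector products, a class that contains gradient methods, spectral iterations and message passing. The required number of bags is almost linear in $q$, and we find it including the leading constant.

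\section{Measures of statistical and computational resources}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $t$ by $q(1-\Phi(t))=1$. Then $t^2\le2\log q$ and $t^2=(2-o(1))\log q$. The maximum $M$ of $q$ independent standard normals is close to $t$, and
\[
R:=-q\log\Phi(M)
\]
is exactly a standard exponential variable. The value of a label depends on how much it reveals about $R$.

\begin{definition}[Score and label information]
For $y=\psi(M)$, let $s(y)=\E[1-R\mid y]$ and $\I=\E\,s(y)^2$.
\end{definition}

The score has mean zero, and each of its moments is bounded uniformly in $q$ and $\psi$. For real labels $\I=1$. For binary labels with $\Pb(y=0)=e^{-\lambda}$ we have $s(0)=-\lambda$ and $\I=\lambda^2/(e^\lambda-1)$.

\begin{definition}[Critical number of bags]
We set $n_*=qd/(e\,\I\,t^4)$.
\end{definition}

Let $N=nq$, and let $X\in\R^{N\times d}$ have the instances as its rows.

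\begin{definition}[$T$-product algorithm]
A $T$-product algorithm receives the labels, adaptively requests at most $T$ products of the form $Xv$ or $X^Tu$, and outputs a unit vector. It may be randomized, and its other computations are unrestricted.
\end{definition}

For example, take any network whose first layer applies $J$ linear filters to each instance. Training it for $S$ steps of backpropagation uses $2JS$ products, whatever the later layers, the loss and the optimizer.

\section{Theoretical results for learning max-pooled neurons}

Our algorithm has three stages, which use disjoint sets of bags. Fix $\varepsilon\in(0,1)$ and integers $p,L$. Let $\He_j$ be the monic Hermite polynomials, and put
\[
\alpha=\frac{1+\varepsilon/2}{e},\qquad e_p(a)=\sum_{j=0}^p\frac{a^j}{j!},\qquad H(x,a)=\sum_{j=0}^p\frac{a^{j/2}\He_j(x/\sqrt a)}{j!}.
\]
The function $H$ is a polynomial in $(x,a)$ with $H(0,0)=1$. Define
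\begin{equation}\label{rec}
a_0=0,\qquad a_k=\alpha\,e_p(a_{k-1}),\qquad \Delta_k=a_k-a_{k-1}.
\end{equation}

\paragraph{Stage I.} Use $\lceil(1+\varepsilon/2)n_*\rceil$ bags, with data matrix $X$. Let $s$ be the vector that assigns $s(y_i)$ to every row of bag $i$. Start from $b_0=h_{-1}=0$. For $k=1,\dots,L$:
\begin{enumerate}
\item Set $h_{k-1}=H(b_{k-1},a_{k-1})$ and $f_k=s\odot(h_{k-1}-h_{k-2})$, entrywise.
\item Obtain $u_k$ by orthonormalizing $f_k$ against $u_1,\dots,u_{k-1}$.
\item Obtain $v_k$ by orthonormalizing $X^Tu_k$ against $v_1,\dots,v_{k-1}$.
\item Set $b_k=b_{k-1}+\sqrt{\Delta_k}\,P_kXv_k$, where $P_k$ projects onto $\{u_1,\dots,u_k\}^\perp$.
\end{enumerate}
Return the unit vector $v=a_L^{-1/2}\sum_k\sqrt{\Delta_k}\,v_k$.

\paragraph{Stage II.} For $l=0,\dots,\lceil\log_2t\rceil$, take $\lfloor2^{-l-3}\varepsilon n_*\rfloor$ fresh bags and replace $v$ by $F/\|F\|$, where
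\begin{equation}\label{power}
F=\sum_{i}s(y_i)\sum_j\Big[\He_p(\ip{v}{x_{ij}})\,x_{ij}-p\,\He_{p-1}(\ip{v}{x_{ij}})\,v\Big].
\end{equation}
Call the result $\widehat w$.

\paragraph{Stage III (real labels only).} Take $m=\lceil dt^3\rceil$ fresh bags and run projected gradient descent on the sphere from $w^{(0)}=\widehat w$:
\begin{equation}\label{pgd}
w^{(k+1)}=\frac{w^{(k)}-\nabla\mathcal L(w^{(k)})}{\|w^{(k)}-\nabla\mathcal L(w^{(k)})\|},\qquad
\mathcal L(w)=\frac1{2m}\sum_{i}\Big(\max_j\ip{w}{x_{ij}}-y_i\Big)^2.
\end{equation}
At a tie, the gradient uses any maximizing instance.

\begin{theorem}\label{upper}
For all $\varepsilon,\eta,\I_0\in(0,1)$ there are $p,L,q_0$ such that the following holds. Suppose $q\ge q_0$, $d\ge4\log^2q$, $\I\ge\I_0$ and
\[
n\ge(1+\varepsilon)n_*.
\]
Then for every unit vector $w^*$, with probability at least $1-\eta$, we have $\|\widehat w-w^*\|\le t^{-7}$. If $\psi$ is the identity, then on the same event $\|w^{(k)}-w^*\|\le2^{-k}t^{-7}$ for all $k\ge0$.
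\end{theorem}

Given the scores, Stages I and II take $O(nqd)$ operations, which is linear in the size of the input. They use $O(\log\log q)$ products. The next theorem shows that far more products do not reduce the number of bags by any constant factor.

\begin{theorem}\label{lower}
For all $\varepsilon,\eta,\I_0\in(0,1)$ there are $c>0$ and $q_0$ such that the following holds. Suppose $q\ge q_0$, $\I\ge\I_0$, the function $\psi$ takes at most $K$ values, and
\[
n\le(1-\varepsilon)n_*,\qquad 1\le T\le\frac{c\,d}{\log^3(Kqd)}.
\]
Let $w^*$ be uniform on the unit sphere. Then the output $\widehat w$ of any $T$-product algorithm satisfies $|\ip{\widehat w}{w^*}|\le1/t$ with probability at least $1-\eta$.
\end{theorem}

The assumption on $\psi$ covers binary labels, as well as real labels stored with $\log_2K$ bits. It does not cover real labels of infinite precision.

The constant $e$ in $n_*$ comes from \eqref{rec}. After $k$ rounds the squared correlation with $w^*$ is about $a_k/t^2$, and the map $a\mapsto\alpha e^a$ has no fixed point exactly when $\alpha>1/e$. The first round alone is the label-weighted average of the instances. That estimator needs order $qd/\log q$ bags to reach constant correlation.

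The limit on $T$ is optimal up to logarithmic factors. To see this, take binary labels with $\Pb(y=0)\in[1/4,3/4]$. With $d$ products one can read $X$ and search for a consistent unit vector. By \cite{ST}, $O(d\log q)$ bags then suffice to predict $99\%$ of the labels. Such accuracy forces the correlation with $w^*$ to tend to one, because the maxima of imperfectly correlated Gaussian pairs are asymptotically independent \cite{Sib}.

Some polynomial-time algorithms use more products than Theorem \ref{lower} allows. Our last result gives the usual low-degree evidence that they face the same obstacle, up to polylogarithmic factors.

\begin{theorem}\label{lowdeg}
There are numerical constants $C,q_0$ such that the following holds for $q\ge q_0$. Let the labels be binary with $\Pb(y=0)\in[1/4,3/4]$, and let $w^*$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $f(X,y)\in\R^d$ be, for each label vector $y$, a polynomial of degree at most $D\ge1$ in $X$. Then
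\[
\E\ip{f}{w^*}\le(Dt)^C\max\Big(\frac n{qd},\frac1d\Big)^{1/4}\big(\E\|f\|^2\big)^{1/2}.
\]
\end{theorem}

\section{Discussion and prior art}

Multiple-instance learning was introduced in \cite{DLL}. For i.i.d.\ instances, Auer, Long and Srinivasan \cite{ALS} learn rectangles efficiently, and Blum and Kalai \cite{BK} reduce the general problem to learning with one-sided noise. These guarantees are polynomial in $q$. Sabato and Tishby \cite{ST} prove the logarithmic statistical bound, and give a reduction to supervised learning whose cost is polynomial in $q$. Goel and Klivans \cite{GK} allow dependent instances under different labeling rules, and Brutzkus and Globerson \cite{BG} analyze max-pooling networks on a pattern-detection task. Several of these works permit far more general distributions than ours. To our knowledge, the optimal dependence on $q$ for efficient methods was not known even in the Gaussian case.

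For fixed $q$ and $d\to\infty$, \eqref{model} is a sequence multi-index model, for which Troiani et al.\ \cite{TC} characterize message passing. Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW} prove that message passing is optimal among first-order methods in generalized linear models, for a fixed number of iterations. In Theorem \ref{lower}, $q$ grows with $d$ and the number of products is nearly linear in $d$. Query lower bounds of this type for spiked matrices are due to Simchowitz, El Alaoui and Recht \cite{SER}.

Our proofs use several known ideas. The exponential recursion and its polynomial truncation appear in the planted clique algorithm of Deshpande and Montanari \cite{DM}; see also \cite{HWX}. Martingale increments were used in message passing by Montanari \cite{Mon}. Lemma \ref{explore} is a form of the Gaussian conditioning method of \cite{Bol,BM}. Stage II is a Hermite tensor power iteration, as in \cite{DPLB}. For Stage III we follow Soltanolkotabi's analysis of a single ReLU \cite{Sol}, which compares the gradient with a linear map and bounds the samples with a changed activation uniformly. The process $\tau\xi+W(\tau)$ in the lower bound is that of stochastic localization \cite{Eld,EM}, and Lemma \ref{adaptive} uses the mutual information argument of \cite{RZ,XR}. Theorem \ref{lowdeg} adapts the cumulant method of Schramm and Wein \cite{SW}. Since our model has no additive Gaussian noise, we combine that method with a Markov inequality for polynomials.

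\section{Proofs}

It suffices to prove Theorems \ref{upper} and \ref{lower} along arbitrary sequences of problems with $q\to\infty$ and $\I\ge\I_0$. For Theorem \ref{lower} we may also assume $T\log^3(Kqd)=o(d)$. The symbols $o$, $O_P$ and $o_P$ refer to such a sequence. We write $\xi=Xw^*$.

\subsection{Preliminaries}

The first two lemmas concern a single bag. In them $\xi\sim\mathcal N(0,I_q)$, $M=\max_j\xi_j$ and $y=\psi(M)$. Gaussian tail bounds show that $M/t\to1$ in probability and that
\begin{equation}\label{range}
t-1\le M\le5t
\end{equation}
fails with probability $O(q^{-20})$. On \eqref{range}, Mills' ratio gives $q\phi(M)=(1+o(1))MR$ uniformly.

\begin{lemma}\label{herm}
For fixed $j\ge1$, we have $c_j:=\E\big[s(y)\sum_{l=1}^q\He_j(\xi_l)\big]=(\I+o(1))\,t^j$.
\end{lemma}

\begin{proof}
Given $M$, the other $q-1$ coordinates are normals conditioned to lie below $M$. Since $\int_{-\infty}^x\He_j\,\phi=-\He_{j-1}(x)\phi(x)$,
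\[
\E\Big[\sum_l\He_j(\xi_l)\,\Big|\,M\Big]=\He_j(M)-(q-1)\He_{j-1}(M)\frac{\phi(M)}{\Phi(M)}.
\]
On \eqref{range} this equals $M^j\big(1-R+o(1)(1+R)\big)$. Everywhere its modulus is at most $Cq(1+|M|)^j$. After division by $t^j$, it therefore differs from $1-R$ by $o(1)$ in $L^2$. Finally, $\E[s(y)(1-R)]=\I$.
\end{proof}

The next lemma measures what a label says about the unknown part of $\xi$ when a direction of correlation $1/t$ is known.

\begin{lemma}\label{post}
Let $\rho=1/t$, $r=\sqrt{1-\rho^2}$ and $\xi=\rho z+rg$, where $z,g\sim\mathcal N(0,I_q)$ are independent. Then
\[
\frac q{t^2}\big\|\E[g\mid y,z]\big\|^2-e\,s(y)^2\to0\quad\text{in }L^1.
\]
\end{lemma}

\begin{proof}
We first condition on $(M,z)$. Put $x_j=(M-\rho z_j)/r$, $\lambda_j=\phi(x_j)/\Phi(x_j)$ and $\lambda=\sum_j\lambda_j$. Coordinate $j$ attains the maximum with conditional probability $\pi_j=\lambda_j/\lambda$. In that case $g_j=x_j$, and otherwise $g_j$ is a normal conditioned to lie below $x_j$. Hence
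\begin{equation}\label{pm}
\E[g_j\mid M,z]=\pi_jx_j-(1-\pi_j)\lambda_j=\pi_j(x_j+\lambda_j-\lambda).
\end{equation}
With $b=M/t$ we have $\phi(x_j)=\phi(M)k_j(b)$, where
\[
k_j(b)=\exp\big((bz_j-b^2/2-\rho^2z_j^2/2)/r^2\big).
\]
Let $\mu_j=e^{z_j-1/2}$. Outside an event of probability $O(q^{-20})$, uniformly in $b\in[0,5]$,
\begin{equation}\label{lln}
\frac1q\sum_jk_j(b)=1+o(1),\qquad\frac1q\sum_j(k_j(b)-\mu_j)^2=e^{b^2}-2e^b+e+o(1).
\end{equation}
Indeed, the means converge uniformly. The centered averages and their $b$-derivatives are $O(q^{-1/2})$ in every $L^m$, so the same holds for the suprema of the centered averages.

Let $\mathcal G$ be the event that \eqref{range} and \eqref{lln} hold and $\max_j|z_j|\le5t$. It is determined by $(M,z)$, and $\Pb(\mathcal G^c)=O(q^{-20})$. On $\mathcal G$, uniformly in $j$,
\[
x_j=M+O(1),\qquad\lambda_j=o(1),\qquad\lambda=(1+o(1))q\phi(M),\qquad\pi_j=(1+o(1))k_j(b)/q.
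\]
So on $\mathcal G$ the right side of \eqref{pm} is $(t/q)k_j(b)\big(b(1-R)+o(1)(1+R)\big)$. Now $b$ is bounded on $\mathcal G$ and tends to $1$ in probability, and $q\,\E[\|g\|^2\mathbf 1_{\mathcal G^c}]\to0$. By \eqref{lln},
\begin{equation}\label{fine}
\E\Big\|\frac{\sqrt q}t\,\E[g\mid M,z]-(1-R)\frac\mu{\sqrt q}\Big\|^2\to0.
\end{equation}

Next, the conditional density of $M$ given $z$ is $(\lambda/r)\prod_j\Phi(x_j)$, and its marginal density is $q\phi(M)e^{-R}/\Phi(M)$. On $\mathcal G$,
\[
-\sum_j\log\Phi(x_j)=(1+o(1))\lambda/M=(1+o(1))R.
\]
The ratio of the two densities thus tends to $1$ in probability. Hence the law of $(M,z)$ is within $o(1)$ in total variation of the product of its marginals.

Under that product, $\E[(1-R-s(y))\,\omega(y,z)]=0$ for every function $|\omega|\le1$. Under the true law this expectation is therefore $o(1)$, uniformly in $\omega$. So $\E[1-R\mid y,z]-s(y)\to0$ in $L^1$, and also in $L^4$ because its moments are bounded. To conclude, apply $\E[\,\cdot\mid y,z]$ to the vector in \eqref{fine}, and use that $\|\mu\|^2/q\to e$ in every $L^m$.
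\end{proof}

We now describe exactly what matrix--vector products reveal. An \emph{exploration} builds orthonormal vectors $v_1,v_2,\dots$ in $\R^d$. At step $k$ it uses the labels, its own randomness and its earlier observations to make one of two moves.
\begin{itemize}
\item In a \emph{right step}, it chooses $v_k$.
\item In a \emph{left step}, it chooses a unit vector $u_k\in\R^N$ orthogonal to the earlier $u_j$. Then $v_k$ is obtained by orthonormalizing $X^Tu_k$ against the earlier $v_j$.
\end{itemize}
In both cases it observes $v_k$ and $Xv_k$. After a left step it knows $X^Tu_k=\sum_{j\le k}\ip{u_k}{Xv_j}v_j$. Thus $T$ steps can simulate any $T$-product algorithm.

Let $P_k$ project onto the orthogonal complement of the $u_j$ with $j\le k$. Write the component of $w^*$ orthogonal to $v_1,\dots,v_k$ as $r_kw_k$, with $r_k\ge0$ and $\|w_k\|=1$. Define $\theta_k\in[-\pi/2,\pi/2]$ by $\sin\theta_k=\ip{v_k}{w_{k-1}}$. Then
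\[
r_0=1,\qquad r_k=r_{k-1}\cos\theta_k,\qquad\ip{v_k}{w^*}=r_{k-1}\sin\theta_k.
\]

\begin{lemma}\label{explore}
Let $w^*$ be uniform on the sphere. The joint law of $\xi$, the angles and the observations is generated as follows. Set $g_0=\xi$. At step $k<d$, draw $\zeta_k\sim\mathcal N(0,I_N)$ and a chi variable $\chi_k$ with $d-k$ degrees of freedom. In a right step, draw $\gamma_k\sim\mathcal N(0,1)$. In a left step, set $\gamma_k=\ip{u_k}{g_{k-1}}$ and draw $v_k$ uniformly among the unit vectors orthogonal to the earlier $v_j$. All draws use fresh randomness. Then set
\begin{gather}
\tan\theta_k=\gamma_k/\chi_k,\qquad z_k=\sin\theta_k\,g_{k-1}+\cos\theta_k\,\zeta_k,\qquad g_k=\cos\theta_k\,g_{k-1}-\sin\theta_k\,\zeta_k,\label{rot}\\
Xv_k=P_kz_k+\mathbf 1_{\{\text{left step}\}}\sqrt{\gamma_k^2+\chi_k^2}\;u_k.\label{obs}
\end{gather}
\end{lemma}

\begin{proof}
We maintain three properties, conditionally on $\xi$ and on everything generated in the first $k$ steps:
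\begin{enumerate}
\item[(i)] $Xw_k=P_kg_k$;
\item[(ii)] $w_k$ is uniform among the unit vectors orthogonal to $v_1,\dots,v_k$;
\item[(iii)] given also $w_k$, the restriction of $X$ to $V_k:=\{v_1,\dots,v_k,w_k\}^\perp$ has the law of $P_kG$, where $G$ is a standard Gaussian map on $V_k$.
\end{enumerate}
They hold for $k=0$. Assume them for $k-1$.

In a left step, the component of $X^Tu_k$ orthogonal to the earlier $v_j$ is $\gamma_kw_{k-1}+G^Tu_k$. Write $G^Tu_k=\chi_kv'$, where $v'$ is a uniform unit vector in $V_{k-1}$. The map $P_kG$ is independent of $G^Tu_k$. Hence $Xv'=\chi_ku_k+P_k\zeta_k$ with $\zeta_k$ fresh, after completing $\zeta_k$ by independent Gaussians on $\ker P_k$. The restriction of $X$ to $V_k=V_{k-1}\cap v'^\perp$ is $P_kG$, which is independent of these variables. This gives (iii). Also,
\[
v_k=\sin\theta_k\,w_{k-1}+\cos\theta_k\,v',\qquad w_k=\cos\theta_k\,w_{k-1}-\sin\theta_k\,v'.
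\]
Applying $X$ and using $Xw_{k-1}=\gamma_ku_k+P_kg_{k-1}$ gives \eqref{obs} and (i). The pair $(w_{k-1},v')$ is a uniform orthonormal pair independent of $(\chi_k,\zeta_k)$, and hence so is $(v_k,w_k)$. This gives (ii) and the law of $v_k$.

In a right step, property (ii) gives the stated law of $\theta_k$ and shows that $w_k$ is uniform given $\theta_k$. The last display again holds for a unit vector $v'\in V_{k-1}$, now with $Xv'=P_k\zeta_k$. The rest is unchanged.
\end{proof}

Our last tool controls adaptive linear measurements.

\begin{lemma}\label{adaptive}
Let $h\in\R^N$ satisfy $\E e^{\ip{x}{h-\E h}}\le e^{\Lambda\|x\|^2/2}$ for all $x$, where $\Lambda\ge1$. Let $g=h+\sigma\zeta$, where $0<\sigma\le1$ and $\zeta\sim\mathcal N(0,I_N)$ is independent of $h$. Let $u_1,\dots,u_T$ be orthonormal, each $u_k$ being a function of the earlier values $\ip{u_j}{g}$. Then
\[
\E\sum_k\ip{u_k}{g-\E h}^2\le CT\Lambda\log(2N\Lambda/\sigma^2).
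\]
\end{lemma}

\begin{proof}
We may assume $\E h=0$. Given $h$ and the earlier measurements, $\ip{u_k}{\zeta}$ is standard normal. Since $\E\|h\|^2\le N\Lambda$, the chain rule and the capacity of the Gaussian channel bound the mutual information between $h$ and the measurements by $J=\frac T2\log(1+N\Lambda/\sigma^2)$.

For a fixed $U$ with $T$ orthonormal columns and an independent $x\sim\mathcal N(0,I_T)$,
\[
\E e^{\|U^Th\|^2/(4\Lambda)}=\E e^{\ip{Ux}{h}/\sqrt{2\Lambda}}\le\E e^{\|x\|^2/4}=2^{T/2}.
\]
The Donsker--Varadhan inequality now gives $\E\sum_k\ip{u_k}{h}^2\le4\Lambda(J+\frac T2\log2)$. Finally, $\E\sum_k\ip{u_k}{\zeta}^2=T$.
\end{proof}

\subsection{Convergence proof (Proof of Theorem \ref{upper})}

Since $e^{a-1}\ge a$, we have $\alpha e^a-a\ge\alpha-1/e>0$ for $a\ge0$. Also $\alpha e_2(a)>a$ for $a\ge2/\alpha$. We can therefore fix $p\ge10$ with $\alpha e_p(a)>a$ for all $a\ge0$. Then $\Delta_k>0$ and $a_k\to\infty$. For large $q$, the three stages together use at most $(1+\varepsilon)n_*$ bags.

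We need one Hermite identity. Let $z,g,\xi$ be jointly Gaussian standard scalars with $\E zg=0$, $\E z\xi=\rho$ and $\E g\xi=r$. Comparing generating functions gives
\begin{equation}\label{hid}
\E[\He_j(z)\,g\mid\xi]=\rho^jr\,\He_{j+1}(\xi).
\end{equation}

\subsubsection{Analysis of Stage I}

We show that for every fixed $L$ the output satisfies
\begin{equation}\label{stage1}
t\ip{v}{w^*}\to\sqrt{a_L}\quad\text{in probability}.
\end{equation}
The stage commutes with rotations of $\R^d$, so we may take $w^*$ uniform. It is an exploration with $L$ left steps, and we use the representation in Lemma \ref{explore}. Here $n$ and $N$ count only the bags and rows of this stage, so
\begin{equation}\label{scales}
\frac{n\I t^4}{qd}\to\alpha,\qquad\frac{\sqrt N}q\asymp\frac{\sqrt d}{t^2}\ge1,\qquad nt\asymp\frac{\sqrt{Nd}}t.
\end{equation}

Let $Q$ be a polynomial of bounded degree in $L+1$ variables. Its coefficients are bounded but may be random. Let $Q_{ij}$ be its value at the entries of $(\xi,\zeta_1,\dots,\zeta_L)$ in row $(i,j)$. Expand $Q$ in products of Hermite polynomials, and let $\widehat Q_l$ be the coefficient of $\He_l$ of the first variable alone. Then
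\begin{align}
\frac1N\sum_{i,j}s(y_i)^2Q_{ij}&=\I\,\widehat Q_0+o_P(1),\label{f1}\\
\sum_{i,j}s(y_i)Q_{ij}&=n\sum_{l\ge1}\widehat Q_lc_l+O_P(\sqrt N)\qquad\text{if }\widehat Q_0=0.\label{f2}
\end{align}
By linearity it suffices to check these for each fixed Hermite product. For the constant, \eqref{f1} is the law of large numbers. The sum of a nonconstant product over one bag has $L^4$ norm $O(\sqrt q)$, which gives both error terms. The mean in \eqref{f2} vanishes whenever the product involves some $\zeta_k$.

Say that a vector $x\in\R^N$ has \emph{size} $O_P(\delta)$ if $N^{-1/m}\|x\|_{\ell_m}=O_P(\delta)$ for every fixed $m$. The vectors $s,z_k,g_k$ have size $O_P(1)$. Put $\tilde b_k=\sum_{j\le k}\sqrt{\Delta_j}z_j$, and define $\tilde h_k,\tilde f_k$ from the $\tilde b_j$ as in the algorithm. We prove by induction on $k$ that
\begin{enumerate}
\item[(A)] $\sqrt N\,u_k$ has size $O_P(1)$;
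\item[(B)] $t\tan\theta_k\to\sqrt{\Delta_k}$ in probability;
\item[(C)] $\ip{u_j}{g_k}=O_P(\sqrt d/t)$ for $j\le k$;
\item[(D)] $b_k-\tilde b_k$ has size $O_P(1/q)$.
\end{enumerate}
Assume these statements for smaller indices. By (D) and H\"older's inequality, $f_j-\tilde f_j$ has size $O_P(1/q)$ for $j\le k$.

\emph{Proof of (A).} By \eqref{rot}, the tuple $(z_1,\dots,z_{k-1},g_{k-1})$ is obtained from $(\xi,\zeta_1,\dots,\zeta_{k-1})$ by a $k\times k$ orthogonal matrix that depends on the angles. Orthogonal changes of variables preserve $\widehat Q_0$. For a Brownian motion $B$, the process $H(B_a,a)$ is a martingale with second moment $e_p(a)$. So \eqref{f1} and \eqref{rec} give
\[
N^{-1}\ip{f_j}{f_l}=\mathbf 1_{\{j=l\}}\,\I\Delta_j/\alpha+o_P(1),\qquad j,l\le k.
\]
It follows that
\begin{equation}\label{gs}
u_k=\frac{1+o_P(1)}{\sqrt{N\I\Delta_k/\alpha}}\,f_k+\sum_{j<k}o_P(1)\,u_j,
\end{equation}
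which proves (A).

\emph{Proof of (B).} Fix $0\le j\le k-1$. The coefficient of $\xi$ in $g_{k-1}$ is $r_{k-1}=1-o_P(1)$. Its coefficient in $\tilde b_j$ is $\beta_j=\sum_{l\le j}\sqrt{\Delta_l}\,r_{l-1}\sin\theta_l$, and $t\beta_j\to a_j$ by the induction hypothesis. By \eqref{hid}, \eqref{f2} and Lemma \ref{herm},
\[
\ip{s\odot\tilde h_j}{g_{k-1}}=n\,r_{k-1}\sum_{l=0}^p\frac{\beta_j^l\,c_{l+1}}{l!}+O_P(\sqrt N)=nt\,\I\big(e_p(a_j)+o_P(1)\big).
\]
Replacing $\tilde f_k$ by $f_k$ changes its inner product with $g_{k-1}$ by $O_P(N/q)=o_P(nt)$. Thus $\ip{f_k}{g_{k-1}}=nt\,\I(\Delta_k/\alpha+o_P(1))$. By \eqref{gs}, \eqref{scales} and (C) at index $k-1$,
\[
\gamma_k=\ip{u_k}{g_{k-1}}=(1+o_P(1))\sqrt{d\Delta_k}\,/\,t.
\]
Since $\chi_k/\sqrt d\to1$, this proves (B).

\emph{Proof of (C) and (D).} For $j\le k$ we now have $\ip{u_j}{g_{k-1}}=O_P(\sqrt d/t)$. Also $\ip{u_j}{\zeta_k}=O_P(1)$, because $\zeta_k$ is fresh. So \eqref{rot} gives (C), together with
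\[
\ip{u_j}{z_k}=O_P(\sqrt d/t^2)=O_P(\sqrt N/q).
\]
By \eqref{obs}, $P_kXv_k-z_k=-\sum_{j\le k}\ip{u_j}{z_k}u_j$. This has size $O_P(1/q)$ by (A), which proves (D).

Finally, (B) gives $t\ip{v_k}{w^*}\to\sqrt{\Delta_k}$, and \eqref{stage1} follows.

\subsubsection{Analysis of Stage II}

Consider round $l$, with $m$ fresh bags and $\rho=\ip{v}{w^*}>0$. The bracket in \eqref{power} is the Hermite tensor of order $p+1$ contracted with $p$ copies of $v$. Its conditional mean given $\xi_{ij}$ is $\rho^p\He_{p+1}(\xi_{ij})w^*$. Hence $\E F=m\,c_{p+1}\rho^pw^*$.

The component of the bracket along any unit vector is centered and has bounded fourth moment. By Cauchy--Schwarz, each such component of $F$ has variance at most $Cmq$. Put $\delta=2^{-l-3}\eta$ and $\nu=\sqrt{Cmqd/\delta}$. By Markov's inequality, with probability at least $1-2\delta$,
\[
\|F-\E F\|\le\nu,\qquad|\ip{F-\E F}{w^*}|\le\nu/\sqrt d.
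\]
The failure probabilities over all rounds sum to at most $\eta/2$. By Lemma \ref{herm},
\[
\Gamma:=\|\E F\|/\nu\ge c\,2^{-l}(t\rho)^p/t,
\]
where $c>0$ does not depend on $L$. If $\Gamma\ge2/\sqrt d$, the new correlation is at least
\[
\frac{\Gamma-d^{-1/2}}{\Gamma+1}\ge\frac{\min(\Gamma,1)}4.
\]
Moreover, the new vector lies within $2/\Gamma$ of $w^*$.

Choose $B\ge1$ with $cB^{p-1}\ge8$, and then choose $L$ with $a_L>B^2$. We claim that round $l$ starts with $\rho\ge\min(1/4,B2^l/t)$. For $l=0$ this holds with probability $1-o(1)$ by \eqref{stage1}. If $\rho\ge B2^l/t$, then $\Gamma\ge8B2^l/t\ge2/\sqrt d$, and the claim passes to round $l+1$. If $\rho\ge1/4$, then $\Gamma\ge c't^{p-2}\ge1$, and it passes again. The last round therefore starts with $\rho\ge1/4$. For large $q$ it gives
\[
\|\widehat w-w^*\|\le2t^{2-p}/c'\le t^{-7}.
\]

\subsubsection{Analysis of Stage III}

Let $A_w\in\R^{m\times d}$ contain the instance of each bag that is selected by $w$, and let $A=A_{w^*}$. The following three statements hold with probability $1-o(1)$.
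\begin{enumerate}
\item We have $\|A^TA/m-I_d-\mu\,w^*w^{*T}\|=o(1)$ for some $|\mu|\le Ct^2$. Indeed, row $i$ of $A$ is $y_iw^*$ plus an independent standard Gaussian vector in $w^{*\perp}$. With $\mu=\frac1m\sum_iy_i^2-1$, the error is $O_P(t\sqrt{d/m})$.
\item Every matrix formed from at most $d$ of the $mq$ instances has squared operator norm at most $Cdt^2$. This follows from a union bound over $\binom{mq}{d}=e^{O(dt^2)}$ Gaussian matrices.
\item In at most $d/2$ bags are the two largest values of $\ip{w^*}{x_{ij}}$ within $t^{-5}$ of each other. To see this, condition on the second largest value, and use that the normal hazard rate at $x$ is at most $|x|+1$. The expected number of such bags is $O(mt^{-4})=O(d/t)$.
\end{enumerate}

Let $w$ be any unit vector such that $h=w-w^*$ has norm at most $t^{-7}$. Let $S$ be the set of bags in which $w$ and $w^*$ select different instances. A bag in $S$ that is not counted in item 3 contains an instance with $|\ip{h}{x}|\ge t^{-5}/2$. If there were at least $d/2$ of these, item 2 would give $dt^{-10}/8\le Cdt^{-12}$, which is false for large $q$. Hence $|S|\le d$.

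The residual of bag $i$ lies between $(Ah)_i$ and $(A_wh)_i$, and it equals $(Ah)_i$ for $i\notin S$. Applying item 2 to the rows of $A$ and of $A_w$ indexed by $S$ gives
\[
\|\nabla\mathcal L(w)-A^TAh/m\|\le3Cdt^2\|h\|/m=O(\|h\|/t).
\]
Since $\ip{h}{w^*}=-\|h\|^2/2$, item 1 gives $\|A^TAh/m-h\|=o(\|h\|)$. Therefore
\[
\|w-\nabla\mathcal L(w)-w^*\|\le\|h\|/4
\]
for all such $w$ simultaneously. Projection onto the sphere at most doubles the distance to $w^*$. So every step of \eqref{pgd} halves the error. The total failure probability is at most $\eta/2+o(1)$, which proves Theorem \ref{upper}. \qed

\subsection{Lower bound for matrix--vector products (Proof of Theorem \ref{lower})}

Extra bags can be ignored, so we take $n=\lfloor(1-\varepsilon)n_*\rfloor$. We simulate the algorithm by an exploration, and add a last right step that puts $\widehat w$ in the span of the $v_k$. We again call the number of steps $T$. Put
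\[
\tau_k=r_k^{-2}-1,\qquad\rho=1/t,\qquad r=\sqrt{1-\rho^2},\qquad\tau_*=r^{-2}-1>t^{-2}.
\]
Since $\ip{\widehat w}{w^*}^2\le1-r_T^2$, it suffices to show that $\tau_T\le\tau_*$ with probability $1-o(1)$.

\subsubsection{A Brownian description of the exploration}

By \eqref{rot},
\begin{equation}\label{inc}
\frac{g_k}{r_k}=\frac{g_{k-1}}{r_{k-1}}-\frac{\tan\theta_k}{r_{k-1}}\,\zeta_k,\qquad
\tau_k-\tau_{k-1}=\frac{\tan^2\theta_k}{r_{k-1}^2}=\frac{\gamma_k^2}{r_{k-1}^2\chi_k^2}.
\end{equation}
Let $W$ be a standard Brownian motion in $\R^N$, independent of $\xi$ and of the auxiliary randomness. The time $\tau_k$ is determined before $\zeta_k$ is drawn. By the strong Markov property, we may therefore realize $\zeta_k$ through
\[
W(\tau_k)-W(\tau_{k-1})=\frac{\tan\theta_k}{r_{k-1}}\,\zeta_k.
\]
(If $\theta_k=0$, we draw $z_k=\zeta_k$ from the auxiliary randomness.) Set $Y(\tau)=\tau\xi+W(\tau)$. Then
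\begin{equation}\label{brown}
g_k=r_k\big(\xi-W(\tau_k)\big)=\frac{\xi}{r_k}-r_kY(\tau_k),\qquad
r_{k-1}\sin\theta_k\,z_k=r_k^2Y(\tau_k)-r_{k-1}^2Y(\tau_{k-1}).
\end{equation}
Define $g=r(\xi-W(\tau_*))$ and $z=r^2Y(\tau_*)/\rho$. Both are standard Gaussian vectors, and $\xi=\rho z+rg$. A covariance computation shows that $g$ is independent of the whole path $(Y(\tau))_{\tau\le\tau_*}$.

Call step $k$ \emph{early} if $\tau_{k-1}\le\tau_*$, and let $\mathcal E$ be the set of early left steps. Consider a simulator that is given the labels, the path $(Y(\tau))_{\tau\le\tau_*}$ and all the auxiliary randomness. At an early left step it measures $\ip{u_k}{g}$. This gives it $\ip{u_k}{\xi}$, and hence $\gamma_k$, $\theta_k$ and $\tau_k$ by \eqref{brown}. At a right step these three quantities need no measurement. If $\tau_k\le\tau_*$, the simulator computes $Xv_k$ from \eqref{brown} and \eqref{obs} and continues. Otherwise it stops.

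Thus, given the simulator's input, the vectors $u_k$ with $k\in\mathcal E$ are chosen adaptively from linear measurements of the single vector $g$.

\subsubsection{Bounding the early left steps}

We claim that
\begin{equation}\label{key}
\sum_{k\in\mathcal E}\ip{u_k}{g}^2\le(1-\varepsilon+o_P(1))\,d/t^2.
\end{equation}
To use Lemma \ref{adaptive}, we first split off a small Gaussian part of $g$ that does not affect the labels. Let $\sigma=1/(KN^2)$, and write
\[
g=\sqrt{1-\sigma^2}\,g'+\sigma\zeta.
\]
Here $g'$ and $\zeta$ are standard Gaussian vectors, independent of each other, of the path up to $\tau_*$ and of the auxiliary randomness. Let $y'$ be the labels computed from $\rho z+rg'$.

With probability $1-o(1)$ we have $\|g-g'\|\le C\sigma\sqrt N$. The maximum of a bag has density at most $q$, and $\psi$ has fewer than $K$ jumps. Hence
\[
\Pb(y'\ne y)\le CnKq\sigma\sqrt N+o(1)=o(1).
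\]
It therefore suffices to prove \eqref{key} for the simulator run on $y'$.

Condition on that simulator's input. The blocks $g'_{[i]}\in\R^q$ belonging to the different bags are then independent. Block $i$ is a standard Gaussian conditioned on an event of probability $p_i=\Pb(y'_i\mid z_{[i]})$. Since there are at most $K$ labels, $\min_ip_i\ge1/(Kn^2)$ with probability at least $1-1/n$.

On this event, every unit linear functional of a block exceeds $x$ in modulus with probability at most $2Kn^2e^{-x^2/2}$. After centering, it is sub-Gaussian with variance proxy $\Lambda=C\log(KN)$. By independence of the blocks, Lemma \ref{adaptive} applies to $h=\sqrt{1-\sigma^2}\,g'$. (If the simulator makes fewer than $T$ measurements, append arbitrary ones.) We obtain
\[
\Big(\sum_{k\in\mathcal E}\ip{u_k}{g}^2\Big)^{1/2}\le\big\|\E[g'\mid y',z]\big\|+O_P\big(\sqrt T\log(KN)\big).
\]
The last term is $o_P(\sqrt d/t)$ by the assumption on $T$. By Lemma \ref{post} and the law of large numbers for $s(y_i')^2$,
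\[
\big\|\E[g'\mid y',z]\big\|^2=(e\I+o_P(1))\frac{nt^2}q\le(1-\varepsilon+o_P(1))\frac d{t^2}.
\]
This proves \eqref{key}.

\subsubsection{Combining the bounds}

For $k\in\mathcal E$, \eqref{brown} gives
\[
\frac{\gamma_k}{r_{k-1}}=\frac{\ip{u_k}{g}}r+\ip{u_k}{W(\tau_*)-W(\tau_{k-1})}.
\]
Given $\xi$ and the past, the last term is centered normal with variance at most $\tau_*$. The squares of these terms therefore sum to $O_P(T)$. The early right steps also contribute $O_P(T)$ to $\sum_k\gamma_k^2/r_{k-1}^2$. Finally, $T=o(d/t^2)$ and $\min_{k\le T}\chi_k^2\ge(1-o_P(1))d$. By \eqref{inc} and \eqref{key},
\[
\sum_{k\text{ early}}(\tau_k-\tau_{k-1})\le\frac{1-\varepsilon+o_P(1)}{t^2}.
\]
If $\tau_T>\tau_*$, then the step that crosses $\tau_*$ is itself early, so the left side exceeds $\tau_*>t^{-2}$. This has probability $o(1)$, which proves Theorem \ref{lower}. \qed

\subsection{Lower bound for polynomials (Proof of Theorem \ref{lowdeg})}

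The labels are independent of $w^*$, and we condition on them throughout. Let $\tau$ be the threshold of $\psi$, so that $\tau\asymp t$ and $\phi(\tau)\le Ct/q$. Put $\vartheta=\max(n/(qd),1/d)$. We may assume $\vartheta\le1$ and $t\ge2$.

For $\Theta\in\R^{N\times d}$ and multi-indices $\beta$ on the entries of $X$, define the cumulants $\kappa_\beta$ by
\begin{equation}\label{cgf}
\sum_\beta\kappa_\beta\frac{\Theta^\beta}{\beta!}=\frac{\E[w_1^*e^{\ip{\Theta}{X}}]}{\E e^{\ip{\Theta}{X}}}
=\frac{\E_{w^*}\big[w_1^*\prod_iG_i(\Theta_{[i]}w^*)\big]}{\E_{w^*}\big[\prod_iG_i(\Theta_{[i]}w^*)\big]}.
\end{equation}
Here $[i]$ denotes the rows of bag $i$, and $G_i(x)=\E[e^{\ip{x}{\xi_{[i]}}-\|x\|^2/2}\mid y_i]$. Clearing the denominator in the first equality and comparing coefficients gives, for the first coordinate $f_1$ of $f$,
\begin{equation}\label{expand}
\E[w_1^*f_1]=\sum_{1\le|\beta|\le D}\frac{\kappa_\beta}{\beta!}\,\E[\partial^\beta f_1].
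\end{equation}

\subsubsection{Bounding the derivatives in \eqref{expand}}

Condition further on $w^*$ and on the index of the first instance above $\tau$ in each positive bag. In an orthonormal basis containing $w^*$, the entries of $X$ are then independent. Each is a standard normal, possibly conditioned on one side of $\tau$.

Cap $\phi$ at $\phi(\tau+1/t)$ for the upper tail, and at $\phi(1)$ in the other two cases. This changes each density by at most a constant factor. The capped densities are mixtures of uniform densities on intervals of length at least $1/t$. The classical Markov inequality $\|P'\|_{L^2[-1,1]}\le CD^2\|P\|_{L^2[-1,1]}$ for polynomials of degree at most $D$ \cite{HST} thus gives
\[
\E\,(P')^2\le Ct^2D^4\operatorname{Var}P
\]
under each of the three laws.

Now let $P$ be a polynomial of total degree at most $D$ in $X$. Each of its Efron--Stein components involves at most $D$ entries, so its mean conditional variances in the individual entries sum to at most $D\,\E P^2$. Hence $\E\|\nabla P\|^2\le Ct^2D^5\,\E P^2$. This inequality survives averaging over the extra conditioning. Iterating it and using Jensen's inequality gives
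\begin{equation}\label{der}
\sum_{|\beta|=k}(\E\,\partial^\beta f_1)^2\le(Ct^2D^5)^k\,\E f_1^2.
\end{equation}

\subsubsection{Bounding the cumulants in \eqref{expand}}

Suppose that $|\beta|=k$ and that $\beta$ involves $b$ bags, $v\ge b$ instances and $c$ columns other than the first. If $\kappa_\beta\ne0$, two constraints hold.
\begin{itemize}
\item We have $c\le k/2$. Negating a column of $X$ together with the matching coordinate of $w^*$ preserves the law. So every column other than the first has even degree in $\beta$.
\item We have $b+c\le k$. View $\beta$ as a bipartite multigraph on its bags and columns, with the first column included as a vertex. Restrict $\Theta$ to the support of $\beta$. Every component that misses the first column cancels from the last ratio in \eqref{cgf}. So the graph is connected, and it has $k$ edges and $b+c+1$ vertices.
\end{itemize}

The derivatives of $G_i$ at zero are the moments $\E[\prod_j\He_{k_j}(\xi_{ij})\mid y_i]$. If $v'\ge1$ of the $k_j$ are nonzero, then
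\[
\E\Big[\mathbf 1_{\{y_i=0\}}\prod_j\He_{k_j}(\xi_{ij})\Big]=\Phi(\tau)^{q-v'}\prod_{j:k_j>0}\big(-\He_{k_j-1}(\tau)\phi(\tau)\big),
\]
where this expectation is unconditional. The corresponding expression for $y_i=1$ is its negative. Since $|\He_l(x)|\le(|x|+\sqrt l)^l$, these moments are at most $(CDt)^{\sum_jk_j}q^{-v'}$ in modulus.

Apply the moment--cumulant formula to the last ratio in \eqref{cgf}. It is a sum over the partitions of $k+1$ items, and its coefficients have total modulus at most $(k+1)^{2(k+1)}$. In each term, every one of the $v$ instances occurs in some block. Therefore
\[
|\kappa_\beta|\le(Dt)^{Ck}d^{-(k+1)/2}q^{-v}.
\]
There are at most $n^bq^vd^c(2D)^{3k}$ multi-indices with given $(k,b,v,c)$. By the two constraints,
\[
n^bq^{-v}d^{c-k}\le\Big(\frac n{qd}\Big)^bd^{-(k-b-c)}\le\vartheta^{k-c}\le\vartheta^{k/2}.
\]
Consequently,
\begin{equation}\label{cum}
d\sum_{|\beta|=k}\kappa_\beta^2\le(Dt)^{Ck}\vartheta^{k/2}.
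\end{equation}

\subsubsection{Combining the bounds}

Inserting \eqref{der} and \eqref{cum} into \eqref{expand} gives
\[
|\E[w_1^*f_1]|\le d^{-1/2}(\E f_1^2)^{1/2}\sum_{k\ge1}x^k,\qquad x=(Dt)^{C}\vartheta^{1/4}.
\]
The same bound holds for every coordinate. If $x\le1/2$, we sum over the coordinates and average over the labels to get $\E\ip{f}{w^*}\le2x(\E\|f\|^2)^{1/2}$. If $x>1/2$, this inequality follows from Cauchy--Schwarz. Enlarging $C$ completes the proof. \qed

\end{document}
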